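# A criterion for convergence of weak greedy expansions with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines how far Temlyakov's convergence criterion [T2] for the Weak Greedy Algorithm can be relaxed by a better choice of coefficients. We describe all weakness sequences for which some choice of coefficients guarantees convergence for all dictionaries and all elements of a real Hilbert space. For nonincreasing sequences the criterion cannot be relaxed at all. We also give two-sided estimates for the best rate that can be guaranteed on the convex hull of the dictionary.

Let $H$ be a real Hilbert space and $\mathcal D$ a dictionary, that is, a set of unit vectors with dense span. Write $A_1(\mathcal D)$ for the closed convex hull of $\pm\mathcal D$, and put
$$\rho(f):=\sup_{g\in\mathcal D}|\langle f,g\rangle|.$$
Fix a weakness sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$. A *rule* $\mathcal R$ is any mapping which assigns a real number to the data $(H,\mathcal D,f,\tau,\varphi_1,\dots,\varphi_m)$.

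**Weak Greedy Expansion with rule $\mathcal R$.** *Start from $f_0:=f$. Step $m\ge1$ has three parts.*

1) An arbitrary *admissible* element $\varphi_m\in\mathcal D$ is supplied, which means that
$$|\langle f_{m-1},\varphi_m\rangle|\ge t_m\rho(f_{m-1}).$$

2) The rule produces $c_m:=\mathcal R(H,\mathcal D,f,\tau,\varphi_1,\dots,\varphi_m)$.

3) The new residual is $f_m:=f_{m-1}-c_m\varphi_m$.

Any sequence obtained in this way is called a realization. The rule knows $f$, $\mathcal D$ and the whole sequence $\tau$. It may skip a step by taking $c_m=0$, and it may increase the norm of the residual. It does not choose $\varphi_m$ and does not revise earlier coefficients.

The rule $c_m=\langle f_{m-1},\varphi_m\rangle$ gives the Weak Greedy Algorithm (WGA). The following sufficient condition is from [T1].

**Theorem A.** *If*
$$\sum_{k=1}^\infty \frac{t_k}{k}=\infty,\tag{1.1}$$
*then $f_m\to0$ for all $H$, $\mathcal D$, $f\in H$ and all realizations of the WGA.*

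Livshitz and Temlyakov [LT1] showed that (1.1) is also necessary when $\tau$ is nonincreasing. The general case was settled in [T2]. Let $\mathcal V$ consist of those $\tau$ for which some integers $0=q_0<q_1<\dots$ satisfy
$$\sum_{j=1}^\infty\Big(\frac{2^j}{q_j-q_{j-1}}+2^{-j}\sum_{k\le q_j}t_k^2\Big)<\infty .$$

**Theorem B.** *We have $f_m\to0$ for all $H$, $\mathcal D$, $f\in H$ and all realizations of the WGA if and only if $\tau\notin\mathcal V$.*

Novikov [N] recently put this condition in closed form: it is equivalent to divergence of $\sum_j\big(2^{-j}\sum_{2^j\le k<2^{j+1}}t_k^2\big)^{1/2}$. If all coefficients are recomputed at each step by orthogonal projection, the much weaker condition $\sum t_k^2=\infty$ suffices [T1], but one no longer gets a series for $f$. It is natural to ask how much of this gap can be closed by an expansion.

Several other rules have been studied, among them prescribed coefficients [T4], [VV] and shrinkage [T3], [NT]. The next estimate is from [T3]; see [ST] for a recent extension.

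**Theorem C.** *Let $\tau$ be nonincreasing, $0<b\le1$ and $c_m=b\langle f_{m-1},\varphi_m\rangle$. Then for $f\in A_1(\mathcal D)$*
$$\|f_m\|\le\Big(1+b(2-b)\sum_{k=1}^mt_k^2\Big)^{-\frac{(2-b)t_m}{2(2+(2-b)t_m)}}.$$

In the opposite direction, [LT2] gives a lower bound of order $m^{-Ct}$ for the WGA with $t_k=t$, and [KS] determines the sharp exponent for $t_k=1$. The negative results of this kind known to us concern a rule fixed in advance, and the example is built along the trajectory of that rule. We need one example that works against all rules.

For a nonnegative sequence $x=\{x_k\}$ define
$$\Gamma_m(x):=\max\Big\{\sum_{k=1}^L\frac{x_{n_k}}{k}:\ 1\le n_1<\dots<n_L\le m\Big\},\qquad \Gamma(x):=\lim_{m\to\infty}\Gamma_m(x).$$
This is the norm of the Garling sequence space with weight $1/k$ (see [G], [AAW]). If $x$ is nonincreasing, then $\Gamma_m(x)=\sum_{k\le m}x_k/k$. We write $\tau^2:=\{t_k^2\}$. The letter $C$ denotes positive absolute constants.

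**Theorem 1.1.** *The following conditions on $\tau$ are equivalent.*

(i) *There is a rule for which $f_m\to0$ for all $H$, $\mathcal D$, $f\in H$ and all realizations.*

(ii) $\Gamma(\tau)=\infty$.

(iii) *Some subsequence of $\tau$ satisfies (1.1), that is, $\sum_k t_{n_k}/k=\infty$.*

(iv) *Some subsequence of $\tau$ does not belong to $\mathcal V$.*

*In particular, for nonincreasing $\tau$ condition (i) is equivalent to (1.1).*

Thus, as far as guaranteed convergence is concerned, the most general rule does no better than the WGA with some steps skipped. The main part of the proof is the following lower estimate.

**Theorem 1.2.** *There are a separable Hilbert space $H$, a dictionary $\mathcal D$ and an element $f\in A_1(\mathcal D)$ with the following property. For every $\tau$ and every rule there is a realization such that for all $m$*
$$\|f_m\|\ge\exp\Big(-\frac12\Gamma_m(\tau)-C\,\Gamma_m(\tau^2)-C\Big).\tag{1.2}$$

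The constant $1/2$ is sharp, and it is attained by coefficients whose absolute values are fixed in advance.

**Theorem 1.3.** *For every $\tau$ and $m$ there are numbers $b_1,\dots,b_m\ge0$ such that the rule $c_k=b_k\operatorname{sign}\langle f_{k-1},\varphi_k\rangle$ gives*
$$\|f_m\|\le5\exp\Big(-\frac12\Gamma_m(\tau)+\Gamma_m(\tau^2)\Big)$$
*for all $H$, $\mathcal D$, $f\in A_1(\mathcal D)$ and all realizations. If $\tau$ is nonincreasing, the $b_k$ can be taken independent of $m$.*

Let $E_m(\tau)$ be the infimum over rules of the supremum of $\|f_m\|$ over all $H$, $\mathcal D$, $f\in A_1(\mathcal D)$ and all realizations. The last two theorems give the following.

**Corollary 1.1.** *For all $\tau$ and $m$,*
$$\Big|\ln E_m(\tau)+\frac12\Gamma_m(\tau)\Big|\le C\big(1+\Gamma_m(\tau^2)\big).$$

If $t_k\to0$ and $\Gamma(\tau)=\infty$, the right side is $o(\Gamma_m(\tau))$. If $\Gamma(\tau^2)<\infty$, we get the exact order of $E_m(\tau)$. For instance, if $a>0$ and $t_k=a/\ln k$ for large $k$, then
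$$E_m(\tau)\asymp(\ln m)^{-a/2}.$$
For $t_k=t$, no rule guarantees an exponent larger than $t/2+Ct^2$. Hence the exponent $t/(2+2t)$, approached in Theorem C as $b\to0$, is optimal among all rules to first order as $t\to0$. Our constant $C$ is very large, and we obtain nothing new about the exponent for $t=1$.

Section 2 contains the proofs of (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i) and of Theorem 1.3. Section 3 contains the proofs of Theorem 1.2 and of (i)$\Rightarrow$(ii).

## 2. Proof of convergence and of the upper estimate

**Lemma 2.1.** *If $\Gamma(\tau)=\infty$, then $\sum_kt_{n_k}/k=\infty$ for some $n_1<n_2<\dots$.*

*Proof.* Suppose $n_1,\dots,n_J$ have been chosen. Deleting the first $n_J$ terms of $\tau$ leaves $\Gamma$ infinite. So there are $n_J<m_1<\dots<m_L$ with $\sum_{k\le L}t_{m_k}/k\ge J+1$. Put $n_{J+k}:=m_k$. Since $J+k\le(J+1)k$, the new terms add at least $1$ to $\sum t_{n_k}/k$. Repeating this step proves the lemma. $\square$

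This gives (ii)$\Rightarrow$(iii), and Theorems A and B give (iii)$\Rightarrow$(iv). If $\{t_{n_k}\}\notin\mathcal V$, take $c_m=\langle f_{m-1},\varphi_m\rangle$ for $m\in\{n_k\}$ and $c_m=0$ otherwise. The residuals $f_{n_k}$ then form a realization of the WGA with weakness sequence $\{t_{n_k}\}$. So (iv)$\Rightarrow$(i) follows from Theorem B.

We turn to Theorem 1.3. Put
$$\alpha(t):=\frac{t}{1+2t},\qquad T_k:=1+\sum_{j=1}^kt_j^2,\qquad \ell_k:=\ln\frac{T_k}{T_{k-1}}.$$
The next lemma replaces the usual monotonicity assumption on $\tau$.

**Lemma 2.2.** *For every $\tau$ and $m$,*
$$\sum_{k=1}^m\alpha(t_k)\ell_k\ge\sum_{k=1}^m\frac{t_k-2t_k^2}{k}-3.$$

*Proof.* Let $z_k:=T_k/(k+1)$. Then $z_0=1$, $0<z_k\le1$ and
$$\ell_k=\ln(1+1/k)+\ln(z_k/z_{k-1}).$$
The number $z_k$ is a convex combination of $z_{k-1}$ and $t_k^2$, and $\alpha$ is increasing. Therefore, whether $z_k\ge z_{k-1}$ or $z_k<z_{k-1}$,
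$$\alpha(t_k)\ln\frac{z_k}{z_{k-1}}\ge\int_{z_{k-1}}^{z_k}\alpha(\sqrt z)\,\frac{dz}{z}.$$
The sum of these integrals over $k\le m$ is at least $-\int_0^1z^{-1/2}dz=-2$. Finally, $t-2t^2\le\alpha(t)\le1/3$ gives
$$\alpha(t_k)\ln(1+1/k)\ge\frac{t_k-2t_k^2}{k}-\frac1{6k^2}.$$
Summation completes the proof. $\square$

**Lemma 2.3.** *Define*
$$R_k:=\exp\Big(-\sum_{j=1}^k\alpha(t_j)\ell_j\Big),\qquad S_k:=(R_kT_k)^{1/2},\qquad b_k:=S_k-S_{k-1}.$$
*Then $b_k\ge0$, and the rule $c_k=b_k\operatorname{sign}\langle f_{k-1},\varphi_k\rangle$ gives $\|f_k\|^2\le R_k$ for all $f\in A_1(\mathcal D)$.*

*Proof.* Fix $k$ and write $t=t_k$, $\alpha=\alpha(t_k)$ and $y=b_k/S_{k-1}=e^{(1-\alpha)\ell_k/2}-1$. Then
$$0\le\frac{(1-\alpha)\ell_k}{2}\le y\le\Big(1+\frac{t^2}{T_{k-1}}\Big)^{1/2}-1\le\frac{t^2}{2T_{k-1}}.\tag{2.1}$$
As in [DT], since $S_0=1$,
$$\|f_{k-1}\|^2=\Big\langle f_{k-1},f-\sum_{j<k}c_j\varphi_j\Big\rangle\le S_{k-1}\,\rho(f_{k-1}).$$
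Hence
$$\|f_k\|^2\le(1-2ty)\|f_{k-1}\|^2+y^2R_{k-1}T_{k-1},$$
where $1-2ty\ge0$ by (2.1).

We have $\|f_0\|^2\le R_0=1$. If $\|f_{k-1}\|^2\le R_{k-1}$, then (2.1) gives
$$\frac{\|f_k\|^2}{R_{k-1}}\le1-y\Big(2t-\frac{t^2}{2}\Big)\le1-\alpha\ell_k(1+t)\Big(1-\frac t4\Big)\le e^{-\alpha\ell_k}.$$
The lemma follows by induction. $\square$

*Proof of Theorem 1.3.* Take $n_1<\dots<n_L\le m$ attaining $\Gamma_m(\tau)$. At these steps use the numbers of Lemma 2.3 built from $t_{n_1},\dots,t_{n_L}$, and at all other steps use zero. By Lemmas 2.2 and 2.3,
$$\ln\|f_m\|\le-\frac12\Gamma_m(\tau)+\sum_{k=1}^L\frac{t_{n_k}^2}{k}+\frac32.$$
The sum is at most $\Gamma_m(\tau^2)$. For nonincreasing $\tau$ one can take $n_k=k$ and $L=m$ for every $m$. $\square$

**Remark 2.1.** The condition $\Gamma(\tau)=\infty$ lies strictly between $\tau\notin\mathcal V$ and $\sum t_k^2=\infty$. The indicator sequence of the powers of two has $\Gamma=\infty$ and belongs to $\mathcal V$ (take $q_j=4^j$ for $j\ge1$). The sequence $t_k=\ln^{-2}(k+2)$ has $\Gamma<\infty$ and $\sum t_k^2=\infty$.

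**Remark 2.2.** The order of the terms matters. The decreasing sequence
$$x_k=\big(\ln(k+16)\ln\ln(k+16)\big)^{-1}$$
satisfies (1.1). Let $0=m_0<m_1<\dots$, and obtain $\tau$ by reversing $x$ on each block $(m_j,m_{j+1}]$. In a subsequence of length $L$ of such a block, the $k$th term is at most $x_{m_j+L-k+1}$. Splitting the sum at $k=L/2$ gives
$$\sum_{k=1}^L\frac{x_{m_j+L-k+1}}k\le\frac{C}{\ln\ln(m_j+16)}.$$
Summing over the blocks, we get $\Gamma(\tau)<\infty$ if $m_j$ grows fast enough.

## 3. Construction of a counterexample

We choose $\varphi_m$ as a function of $t_1,\dots,t_m$ and $c_1,\dots,c_{m-1}$ so that (1.2) holds for *every* real sequence $\{c_k\}$. This gives the required realization for every rule.

Two features of the construction come from earlier work. The residual is spread over longer and longer flat vectors, as by the Equalizer of [LT1], [T2]. Each selected element also involves a new orthogonal direction, a device familiar from lower estimates such as [KS].

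Since the coefficients are not under our control, we cannot prescribe the residuals. Instead we attach a test vector to each component of the residual. Whenever possible we supply an element orthogonal to the test vectors. When this is impossible, some test vector can be moved at a small cost. A large coefficient may damage the corresponding component, but it then creates a large new component, which we protect in the same way.

**The dictionary.** In $\mathbb R\oplus L_2(0,\infty)$ let $e$ be the unit vector of the first summand. For $s\ge1$ define the following elements of the second summand:
$$u(s):=s^{-1}\chi_{(0,s^2)},\qquad h(s):=\int_s^{s+1}u(a)\,da,\qquad v(s):=h'(s)=u(s+1)-u(s).$$
We have
$$\langle u(a),u(b)\rangle=\frac{\min(a,b)}{\max(a,b)},\qquad\|v(s)\|^2=\frac2{s+1}.\tag{3.1}$$
Let $K$ be the closed convex hull of $\pm e$, $\pm h(1)/2$ and $\pm v(s)$, $s\ge1$. It lies in the unit ball. It is compact, because $v$ is continuous and tends to zero. Let $X$ be the closed span of $K$, and put
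$$|y|_K:=\inf\{a>0:y\in aK\},\qquad\rho_K(x):=\max_{g\in K}|\langle x,g\rangle|.$$

Let $H_0$ be the orthogonal sum of copies of $X$ numbered $0,1,2,\dots$. Denote by $x^{(i)}$ the vector $x$ placed in the $i$th copy. The set $\mathcal D_0$ consists of the unit vectors
$$\psi(g,i,j):=\tfrac12g^{(i)}+\xi(g)e^{(j)},\qquad g\in K,\quad i\ne j,\quad\xi(g):=\big(1-\|g\|^2/4\big)^{1/2}.$$
It contains every $e^{(j)}$ (take $g=0$), so its span contains every $g^{(i)}$ and is dense. For $F=(x_0,x_1,\dots)\in H_0$ we have, with respect to $\mathcal D_0$,
$$2\rho(F)\le\sup_i\rho_K(x_i)+2\sup_i|\langle x_i,e\rangle|.\tag{3.2}$$

**Lemma 3.1.** *For $s\ge1$ and $\delta\ge0$,*
$$\frac s{s+1}\le\|h(s)\|^2\le1,\qquad\rho_K(h(s))\le\frac1s,\qquad|h(s)|_K\le s+1,\tag{3.3}$$
$$|h(s+\delta)-h(s)|_K\le\delta,\qquad\frac{\langle h(s+\delta),h(s)\rangle}{\|h(s)\|^2}\ge1-\frac{\delta^2}s.\tag{3.4}$$

*Proof.* By (3.1),
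$$\|h(s)\|^2=\int_0^1\!\!\int_0^1\frac{s+\min(a,b)}{s+\max(a,b)}\,da\,db.$$
This gives the bounds for $\|h(s)\|$ and shows that it is nondecreasing in $s$.

The function $b\mapsto\langle u(a),u(b)\rangle$ has Lipschitz constant $1/a$ and lies between $0$ and $b/a$. Hence $|\langle u(a),g\rangle|\le1/a$ for each generator $g$ of $K$. Integration over $a\in[s,s+1]$ gives $\rho_K(h(s))\le1/s$.

Both bounds for $|\cdot|_K$ follow from $h'(s)\in K$ and $|h(1)|_K\le2$.

Finally, (3.1) gives $\|h(s+\delta)-h(s)\|^2\le2\delta^2/(s+1)$. Since $\|h(s+\delta)\|\ge\|h(s)\|$, it follows that
$$\langle h(s+\delta),h(s)\rangle\ge\|h(s)\|^2-\frac{\delta^2}{s+1}.$$
It remains to divide by $\|h(s)\|^2\ge s/(s+1)$. $\square$

**States.** We fix the constants
$$N:=2^{96},\qquad s_*:=32N^{1/2},\qquad M:=12s_*,\qquad t_*:=\frac1{18M},$$
with no attempt at economy. We first work in $H_0$, start from $F_0=ae^{(0)}$ with $a>0$, and assume that all $t_k\le t_*$.

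Before step $m$ the residual will have the form $F_{m-1}=(x_0,\dots,x_{m-1},0,\dots)$. Each component $i<m$ has a test vector $p_i$ with $\|p_i\|\le1$, and a weight $w_i>0$. The pair $(p,w)$ is in one of three states.

(S1) $p=e$ and $w=1$.

(S2) $p=(e+h(s_*))/2$ and $w=2^{-5}$.

(S3) $p=h(s)$ and $w=\nu/s^2$, where $\nu\ge N$ is an integer and
$$32\nu^{1/2}\le s\le32\nu^{2/3}.\tag{3.5}$$

Every component, including component $0$, begins in (S1). It may later pass to (S2), and then to (S3) with $\nu=N$, $s=s_*$, $w=2^{-10}$. Put
$$A_i:=\langle x_i,p_i\rangle,\qquad\Psi:=\sum_i\frac{A_i^2}{w_i}.$$
Initially $\Psi=a^2$. We shall make sure that $\Psi$ never decreases.

Consider step $m$, and write $t:=t_m$ and $r:=2t\rho(F_{m-1})$. We always supply an element
$$\varphi_m=\psi(g,i,m)\quad\text{with}\quad i<m,\quad g\in K,\quad|\langle x_i,g\rangle|\ge r.\tag{3.6}$$
It is admissible because $x_m=0$. The coefficient $c=c_m$ replaces $x_i$ by $x_i-cg/2$ and creates $x_m=-c\,\xi(g)e$. The new component contributes $\xi(g)^2c^2\ge3c^2/4$ to $\Psi$.

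**Case 1.** *Some $i$ and $g$ satisfy (3.6) with $g\perp p_i$.*

Use this pair and keep all existing states. The old terms of $\Psi$ do not change, so $\Psi$ does not decrease. This case includes $r=0$, where one can take $g=0$.

For the rest of the step assume that Case 1 does not occur. Then $r>0$, and $|\langle x_i,y\rangle|\le r|y|_K$ for all $i<m$ and $y\perp p_i$. Consequently, for every $y\in X$,
$$|\langle x_i,y\rangle-\mu A_i|\le r\,|y-\mu p_i|_K,\qquad\mu:=\frac{\langle y,p_i\rangle}{\|p_i\|^2}.\tag{3.7}$$
In this situation we apply the following operation to one component.

**Advance.** Let component $i$ have state $(p,w)$ and $A_i\ne0$, and put $\varepsilon:=r/|A_i|$. To advance it to $(p^+,w^+)$ means to supply $\psi(\varepsilon p,i,m)$ and to replace its state by $(p^+,w^+)$.

**Lemma 3.2.** *Let $\|p^+\|\le1$, $w^+>0$, and put*
$$\mu:=\frac{\langle p^+,p\rangle}{\|p\|^2},\qquad \lambda:=\mu-\varepsilon|p^+-\mu p|_K.$$
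*Suppose that*
$$\varepsilon|p|_K\le1,\qquad\lambda>0,\qquad w^++\varepsilon^2\le\lambda^2w.\tag{3.8}$$
*Then the advance satisfies (3.6), and $\Psi$ does not decrease for any real $c$.*

*Proof.* The vector $g=\varepsilon p$ belongs to $K$, and $|\langle x_i,g\rangle|=r$. By (3.7), $|\langle x_i,p^+\rangle|\ge\lambda|A_i|$. Hence the new value $A_i^+=\langle x_i-cg/2,p^+\rangle$ satisfies
$$\lambda|A_i|\le|A_i^+|+\varepsilon|c|/2.$$
By the Cauchy–Schwarz inequality and (3.8),
$$\lambda^2A_i^2\le\Big(\frac{(A_i^+)^2}{w^+}+\frac{c^2}4\Big)(w^++\varepsilon^2)\le\lambda^2w\Big(\frac{(A_i^+)^2}{w^+}+\frac{c^2}4\Big).$$
Thus the $i$th term of $\Psi$ drops by at most $c^2/4$, while the new term is at least $3c^2/4$. $\square$

**Case 2.** *Some component in state (S1) or (S2) has $|A_i|\ge Mr$.*

Advance it to the next state. Here
$$\varepsilon\le1/M,\qquad |p|_K\le s_*,\qquad |p^+|_K\le s_*+1,\qquad w^+=w/32.$$
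For the first transition $\mu=1/2$, and for the second $\mu=2\|h(s_*)\|^2/(1+\|h(s_*)\|^2)$. So $1/2\le\mu\le1$ in both, and
$$\lambda\ge\frac12-\frac{3s_*}M=\frac14.$$
Also $\varepsilon^2\le2^{-10}\le w/32$. Hence (3.8) holds.

**Case 3.** *Every component in state (S1) or (S2) has $|A_i|<Mr$.*

We apply (3.7) with $y\in K$. In states (S1) and (S2) we have $\|p_i\|\ge1/2$, so $|\mu|\le2$ and
$$|\langle x_i,e\rangle|\le\rho_K(x_i)\le2Mr+r(1+2s_*)\le3Mr.$$
In state (S3), with parameter $s_i$, we have $e\perp p_i$, and (3.3) gives $|\mu|\le(s_i+1)/s_i^2$. Therefore
$$|\langle x_i,e\rangle|\le r,\qquad\rho_K(x_i)\le\frac{s_i+1}{s_i^2}|A_i|+3r.$$

Let $B$ be the maximum of $(s_i+1)s_i^{-2}|A_i|$ over the components in (S3), with $B=0$ if there are none. By (3.2), $r\le t(B+9Mr)$. Since $t\le t_*$, this gives
$$r\le\theta B,\qquad\text{where}\quad\theta:=\frac t{1-9Mt}\le t+18Mt^2\le2t\le\frac1{10}.\tag{3.9}$$
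In particular $B>0$. Choose a component attaining $B$, and let $\nu,s,w$ be its parameters. For this component
$$\varepsilon\le\theta\,\frac{s+1}{s^2},\qquad\text{and hence}\qquad\varepsilon|p|_K\le\varepsilon(s+1)\le1.\tag{3.10}$$
Put $\beta:=\theta+4\theta^2+\nu^{-1/4}$, so that $\beta\le1/4$. Advance the component to
$$\nu^+:=\nu+1,\qquad w^+:=\Big(1-\frac\beta\nu\Big)w,\qquad s^+:=\Big(\frac{\nu^+}{w^+}\Big)^{1/2},\qquad p^+:=h(s^+).\tag{3.11}$$

We first check that (3.5) is preserved. Its left inequality holds because $w^+\le w\le2^{-10}$. Put $\delta:=s^+-s$. Since $(s^+/s)^2=1+(1+\beta)/(\nu-\beta)$,
$$0<\frac\delta s\le\frac{1+\beta}{2(\nu-\beta)}\le\frac2{3(\nu+1)}\le\Big(1+\frac1\nu\Big)^{2/3}-1.\tag{3.12}$$
This gives the right inequality.

We now check the rest of (3.8), with $\mu$ and $\lambda$ as in Lemma 3.2. By Lemma 3.1,
$$|p^+-\mu p|_K\le\delta+|\mu-1|(s+1),\qquad\mu\ge1-\delta^2/s.$$
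Together with (3.10) this yields
$$\lambda\ge\mu-|\mu-1|-\varepsilon\delta\ge1-\frac{2\delta^2}s-\varepsilon\delta.$$
From (3.5), (3.10) and (3.12) we get
$$2\nu\varepsilon\delta\le\theta(1+\beta)\Big(1+\frac1s\Big)\frac\nu{\nu-\beta}\le\theta(1+\beta)+\nu^{-1/2},$$
$$\frac{4\nu\delta^2}s\le\frac{4s}\nu\le128\nu^{-1/3},\qquad\frac{\nu\varepsilon^2}w=s^2\varepsilon^2\le2\theta^2.$$
Moreover $\theta\beta\le2\theta^2+\nu^{-1/4}/10$, and $\nu^{-1/3}\le\nu^{-1/4}/256$ because $\nu\ge N$. Adding these estimates, we obtain
$$\nu\Big(2(1-\lambda)+\frac{\varepsilon^2}w\Big)\le\theta+4\theta^2+\Big(\frac1{10}+\frac{129}{256}\Big)\nu^{-1/4}\le\beta.$$
Hence $\lambda>0$, and
$$\lambda^2\ge2\lambda-1\ge1-\frac\beta\nu+\frac{\varepsilon^2}w=\frac{w^++\varepsilon^2}w.$$
So (3.8) holds in Case 3 as well.

The selection procedure is now defined in all cases. At step $m$ it uses neither $c_m$ nor any later term of $\tau$.

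**Lemma 3.3.** *If $t_1,\dots,t_m\le t_*$, then for arbitrary real $c_1,\dots,c_m$ the procedure gives*
$$\|F_m\|\ge a\exp\Big(-\frac12\Gamma_m(\tau)-C\,\Gamma_m(\tau^2)-C\Big).$$

*Proof.* Fix a component, and let $n_1<\dots<n_L\le m$ be the steps at which it was advanced in Case 3. At step $n_k$ it had $\nu=N+k-1\ge k$. By (3.9), the number $\beta$ at that step satisfied
$$\beta\le t_{n_k}+(18M+16)t_{n_k}^2+k^{-1/4}.$$
Using (3.11) and $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$, we see that the final weight of this component satisfies
$$\ln\frac1{w_i}\le10\ln2+\sum_{k=1}^L\Big(\frac{t_{n_k}+Ct_{n_k}^2}k+k^{-5/4}+k^{-2}\Big)\le\Gamma_m(\tau)+C\,\Gamma_m(\tau^2)+C.$$
On the other hand, $\|p_i\|\le1$ and $\Psi\ge a^2$, so
$$\|F_m\|^2\ge\sum_iA_i^2\ge a^2\min_iw_i.$$
The two estimates give the lemma. $\square$

It remains to remove the restriction $t_k\le t_*$.

*Proof of Theorem 1.2.* Let $H$ be the orthogonal sum of copies $H_1,H_2,\dots$ of $H_0$, and let $\mathcal D$ be the union of the corresponding copies of $\mathcal D_0$. Let $f$ have the part $e^{(0)}/(l(l+1))$ in $H_l$. Since $\sum_l 1/(l(l+1))=1$, we have $f\in A_1(\mathcal D)$.

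At step $m$ let $F^l$ be the part of $f_{m-1}$ in $H_l$. Since $\rho(F^l)\le\|F^l\|\to0$, there is an $l$ with $\rho(F^l)=\rho(f_{m-1})$. We work in this copy. The supremum defining $\rho(F^l)$ is attained, because $F^l$ has finitely many nonzero components and $K$ is compact.

If $t_m>t_*$, or if this copy has already been abandoned, we supply an element attaining the supremum and call the copy abandoned. Otherwise we make the next step of the above procedure in $H_l$, with parameter $t_m$. In both cases $\varphi_m$ is admissible for $f_{m-1}$.

Let $J$ be the number of $k\le m$ with $t_k>t_*$. After $m$ steps at most $J$ copies are abandoned, so some copy $H_l$ with $l\le J+1$ is not. In that copy the procedure has run along a subsequence of $t_1,\dots,t_m$. Passing to a subsequence increases neither $\Gamma_m(\tau)$ nor $\Gamma_m(\tau^2)$. Therefore Lemma 3.3 gives
$$\|f_m\|\ge\frac1{2(J+1)^2}\exp\Big(-\frac12\Gamma_m(\tau)-C\,\Gamma_m(\tau^2)-C\Big).$$
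Finally,
$$\Gamma_m(\tau^2)\ge t_*^2\sum_{k=1}^J\frac1k\ge t_*^2\ln(J+1),$$
and (1.2) follows with a larger $C$. $\square$

If $\Gamma(\tau)<\infty$, then also $\Gamma(\tau^2)\le\Gamma(\tau)<\infty$. By Theorem 1.2, every rule then has a realization with $\inf_m\|f_m\|>0$. This proves (i)$\Rightarrow$(ii) and completes the proof of Theorem 1.1.
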